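\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,booktabs,float}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}
\declaretheorem[name=Corollary,numberwithin=section]{corollary}
\declaretheorem[name=Assumption,numberwithin=section]{assumption}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{The Optimal Stepsize of PDHG on Random Semidefinite Programs\\ Is a Ratio of Traces}
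\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning-free rules for the Primal-Dual Hybrid Gradient method (PDHG) steer the stepsize toward the ratio of the norms of a primal and a dual solution. We ask whether this is the right target for semidefinite programming (SDP). For planted SDPs of order $n$ with $m$ Gaussian constraints, and ranks in the interior of the Pataki range, we determine the linear rate of PDHG for every stepsize, up to constant factors. The best stepsize is of order $(n/\sqrt m)\tr X^*/\tr S^*$. It gives accuracy $\varepsilon$ in $O((n/\sqrt m)\log(1/\varepsilon))$ iterations from a cold start, without restarts or strict complementarity. Every formula in the Frobenius norms of $X^*$ and $S^*$ loses a power of $n$ on some instances. We give a tuning-free algorithm that attains the best rate. We also show that rounding the iterates to rank $r$ permits longer steps and reduces the factor $n/\sqrt m$ to $\sqrt{nr/m}$.
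\end{abstract}

\section{Introduction}

The Primal-Dual Hybrid Gradient method (PDHG) \cite{CP} is attractive for large semidefinite programs (SDPs), because an iteration needs only the constraint map, its adjoint and an eigenvalue decomposition. The decomposition can even be truncated to low rank \cite{SGV,GK}. The standard convergence condition restricts the product of the primal and dual stepsizes. It leaves their ratio free, although the running time depends heavily on it.

Practical codes adjust the ratio by balancing residuals \cite{GLY} or distances travelled \cite{PDLP}. Wang, Lan and Ye \cite{WLY} proposed a tuning-free PDHG for SDP. They used the equivalence with Douglas--Rachford splitting \cite{OV} to import a rule of Lorenz and Tran-Dinh \cite{LT}, which moves the primal stepsize toward a quantity equal to $\norm{X^*}/\norm{\cA^T(y^*)}$ at a solution. Ran and Dai \cite{RD} reach a ratio of the same kind for ADMM by optimizing a worst-case bound; see also \cite{RVD}. When the multiplier is the dual slack $S^*$, their ratio is $\norm{X^*}/\norm{S^*}$. The experiments of \cite{WLY}, which include random SDPs and use low-rank rounding, favor the norm-ratio rule. This raises a question: \emph{on a random SDP, is a ratio of norms close to the best stepsize, and if not, what is?}

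An answer requires upper and lower bounds on the rate, as functions of both the stepsize and the dimensions. Sharp stepsize theory exists for strongly convex and smooth problems \cite{GB}, but SDP is neither. For SDP, Kang, Jiang and Yang \cite{KJY} proved local linear convergence of ADMM under strict complementarity or nondegeneracy. Jiang \cite{Jiang} did so for PDHG and identified the sharp uniform local rate with a spectral radius of the linearized iteration. Global results include the level-set bounds of Xiong and Freund \cite{XF} and the linear convergence of a log-determinant variant due to Ding and Yang \cite{DY}. These results are expressed through instance-dependent quantities. The closest probabilistic analysis that we know is Xiong's \cite{Xiong}, which proves polynomial upper bounds for restarted PDHG on planted random linear programs in the model of Todd \cite{Todd}.

This paper answers the question for the SDP version of that model. We prove a global linear rate for adaptive PDHG with any initial stepsize (Theorem~\ref{thm:upper}), and a matching lower bound for all constant stepsizes (Theorem~\ref{thm:lower}). The best stepsize turns out to be governed by $\tr X^*/\tr S^*$. We then give an algorithm that finds it from the data (Theorem~\ref{thm:free}). Finally, we compute the loss incurred by the norm ratios and the gain available from low-rank rounding (Corollary~\ref{cor:rules}). For example, with $m=n$ constraints and a solution of rank $\sqrt n$, a digit of accuracy costs order $n^{3/4}$ iterations at the stepsize $\norm{X^*}/\norm{S^*}$. It costs $n^{1/2}$ at the trace ratio, and $n^{1/4}$ at the trace ratio with rounding.

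\section{Algorithms and Convergence}

\subsection{Notation and the random model}

Let $\mathbb S^n$ be the space of symmetric matrices with the trace inner product. We write $\norm\cdot$ for the Frobenius or Euclidean norm and $\norm\cdot_*$ for the nuclear norm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The map $\Proj^r$ keeps the positive parts of the $r$ largest eigenvalues and sets the others to zero, with ties broken arbitrarily. Thus $\Proj^n$ is the projection onto the semidefinite cone. We consider
\begin{equation}\label{eq:sdp}
\min_{X\in\mathbb S^n}\ \ip CX\quad\text{s.t.}\quad \cA X=b,\quad X\succeq0,
\end{equation}
where $\cA X=(\ip{A_i}X)_{i=1}^m$ and $\cA^Ty=\sum_iy_iA_i$. Define
\[
L_r=\max\{\norm{\cA Y}:\norm Y=1,\ \rank Y\le 2r\},
\]
so that $L_n$ is the operator norm $\norm\cA$.

\begin{assumption}\label{ass}
Fix $\gamma\in(0,1/50]$. The matrices $X^*,S^*\succeq0$ are deterministic and nonzero, and $X^*S^*=0$. There are positive integers $p,q$ with $\gamma q\le p\le q<n$ such that
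\begin{gather}
\lambda_p(X^*)\ge\gamma\lambda_1(X^*),\qquad \lambda_{n-q}(S^*)\ge\gamma\lambda_1(S^*),\label{eq:spec}\\
\frac1{1-\gamma}\binom{q+1}2\le m\le(1-\gamma)\left(np-\binom p2\right).\label{eq:pataki}
\end{gather}
The constraint matrices are $A_i=(G_i+G_i^T)/(2\sqrt m)$, where all entries of $G_1,\dots,G_m$ are independent standard Gaussians. Finally, $b=\cA X^*$ and $C=S^*-\cA^Ty^*$, with $y^*\in\mathbb R^m$ arbitrary.
\end{assumption}

The pair $(X^*,y^*)$ is a KKT point of \eqref{eq:sdp}, and $p\le\rank X^*\le\dim\ker S^*\le q$. The main case is $p=q=\rank X^*$. Then \eqref{eq:pataki} with $\gamma=0$ would be the Pataki range, which contains the optimal rank of a generic SDP \cite{Pataki,AHO}. Taking $p<q$ allows small eigenvalues and the failure of strict complementarity.

Throughout, $c,M>0$ denote constants that depend only on $\gamma$ and may change from line to line. The same holds for the constants hidden in $\lesssim$ and $\asymp$. \emph{With high probability} means on one event of probability at least $1-Me^{-cm}$, given in Lemma~\ref{lem:random}. This event does not depend on $y^*$, the starting point or the stepsizes. On it, $L_r\le5\sqrt{nr/m}$ for all $r\ge p$, and $\norm\cA\asymp n/\sqrt m$.

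\subsection{The rate as a function of the stepsizes}

Algorithm~\ref{alg:generic} is the adaptive scheme derived in the appendix of \cite{WLY}, combined with the rounding used in the experiments of that paper. With $r=n$ and constant stepsizes it is ordinary PDHG.

\begin{algorithm}[H]
\begin{algorithmic}
\STATE \textbf{Input:} a rank $r$, $X^0\succeq0$ with $\rank X^0\le r$, $y^0$, $R>0$, $\alpha_0>0$, $\beta_0=R/\alpha_0$
\FOR{$k=0,1,2,\dots$}
\STATE $X^{k+1}\leftarrow\Proj^r\big(X^k-\alpha_k(\cA^Ty^k+C)\big)$
\STATE choose $\alpha_{k+1}>0$, and set $\beta_{k+1}\leftarrow R/\alpha_{k+1}$, $\theta_{k+1}\leftarrow\alpha_{k+1}/\alpha_k$
\STATE $y^{k+1}\leftarrow y^k+\beta_{k+1}\big(\cA(X^{k+1}+\theta_{k+1}(X^{k+1}-X^k))-b\big)$
\ENDFOR
\end{algorithmic}
\caption{Adaptive PDHG with rank-$r$ rounding}\label{alg:generic}
\end{algorithm}

The rate is described by
\begin{equation}\label{eq:eta}
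\omega_*=\frac{n^2}{m}\cdot\frac{\tr X^*}{\tr S^*},\qquad \eta=\min\Big\{\frac{\alpha_0}{\omega_*},\ \beta_0\,\omega_*\Big\}.
\end{equation}
We measure the error in the usual weighted norm, scaled to be dimensionless:
\[
e_k=\frac{\sqrt{\eta\,\omega_*}}{\norm{X^*}}\left(\frac{\norm{X^k-X^*}^2}{\alpha_0}+\frac{\norm{y^k-y^*}^2}{\beta_0}\right)^{1/2}.
\]
When the two terms in $\eta$ are comparable, $e_k\asymp(\norm{X^k-X^*}+\omega_*\norm{y^k-y^*})/\norm{X^*}$.

\begin{restatable}{theorem}{ThUpper}\label{thm:upper}
Under Assumption~\ref{ass}, the following holds with high probability. Suppose that
\[
\frac{\gamma m}{n^2}\le R\le\frac{1-\gamma}{L_r^2},\qquad \sum_{k\ge0}\Big|\log\frac{\alpha_{k+1}}{\alpha_k}\Big|\le\frac1\gamma,
\]
and that either $r=n$, or $\alpha_k(r-q)\lambda_{n-q}(S^*)\ge2\tr X^*$ for all $k$. Then, from every starting point, Algorithm~\ref{alg:generic} satisfies
\[
e_k\le M e_0\exp\Big(-\frac{c\,\eta k}{1+e_0}\Big)\qquad\text{for all }k\ge0.
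\]
\end{restatable}

The variation condition is a quantitative form of the safeguard in \cite{LT,WLY}. Within this class, adaptation affects only the constants in the bound. The next result shows that the dependence on $\eta$ cannot be improved.

\begin{restatable}{theorem}{ThLower}\label{thm:lower}
Let Assumption~\ref{ass} hold and let $\rank X^*+\rank S^*=n$. With high probability, for every $r\ge q$, all constant stepsizes $\alpha,\beta>0$ and every $k\ge1$, Algorithm~\ref{alg:generic} satisfies
\[
\limsup_{(X^0,y^0)\to(X^*,y^*)}\ \frac{e_k}{e_0}\ \ge\ \max\{0,\,1-M\eta\}^k.
\]
\end{restatable}

Hence, in the worst case over starting points with $e_0\le1$, a digit of accuracy costs order $1/\eta$ iterations. For exact projections and the customary product $R\asymp1/\norm\cA^2$, this gives the whole tuning curve:
\begin{equation}\label{eq:curve}
\frac1\eta\asymp\frac n{\sqrt m}\max\Big\{\frac\alpha{\alpha_*},\frac{\alpha_*}\alpha\Big\},\qquad \alpha_*=\frac n{\sqrt m}\cdot\frac{\tr X^*}{\tr S^*}.
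\end{equation}

Here is an informal reason why traces appear. A ratio of norms balances the two parts of the initial error. The linear rate instead depends on the roughly $np$ entries that couple the ranges of $X^*$ and $S^*$. On these entries the curvature of the cone is a ratio of typical eigenvalues, $(\tr S^*/n)/(\tr X^*/p)$, while the nonzero squared singular values of $\cA$ are about $np/m$. The quotient of the second quantity by the first is $\omega_*$, and the rank $p$ cancels from it.

\subsection{Tuning-free PDHG with the optimal rate}

To use \eqref{eq:curve} we must estimate two traces up to constant factors. One least-squares solve gives $\tr S^*$. For $\tr X^*$ we start from an overestimate and halve it until a short run of PDHG confirms its size. The test uses an averaged iterate, which is accurate enough for this purpose even when the stepsize is much too large.

\begin{algorithm}[H]
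\begin{algorithmic}
\STATE \textbf{Input:} $\cA,b,C$
\STATE $y^0\leftarrow\argmin_y\norm{C+\cA^Ty}$, \ $C_0\leftarrow C+\cA^Ty^0$
\STATE $R\leftarrow1/(2\norm\cA^2)$, \ $T\leftarrow\lceil(n/\sqrt m)\log n\rceil$, \ $\tau\leftarrow n\norm b$
\FOR{$j=1,\dots,\lceil2\log_2n\rceil$}
\STATE $\alpha\leftarrow\sqrt{n/m}\;\tau/\norm{C_0}$
\STATE run $T$ steps of Algorithm~\ref{alg:generic} from $(0,y^0)$ with $r=n$ and constant stepsize $\alpha$
\STATE \textbf{if} $\frac1T\sum_{k=1}^T\tr X^k\ge\tau/4$ \textbf{then} leave the loop \textbf{else} $\tau\leftarrow\tau/2$
\ENDFOR
\STATE continue the last run
\end{algorithmic}
\caption{Trace-ratio PDHG}\label{alg:free}
\end{algorithm}

\begin{restatable}{theorem}{ThFree}\label{thm:free}
Under Assumption~\ref{ass}, with high probability Algorithm~\ref{alg:free} selects $\alpha\asymp\alpha_*$. For every $\varepsilon\in(0,1)$, all its iterates after a total of
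\[
M\,\frac n{\sqrt m}\Big(\log^2n+\log\frac1\varepsilon\Big)
\]
PDHG steps satisfy $\norm{X-X^*}\le\varepsilon\norm{X^*}$ and $\norm{C+\cA^Ty-S^*}\le\varepsilon\norm{S^*}$.
\end{restatable}

The algorithm uses neither $\gamma$ nor the rank. Its last phase is ordinary PDHG, so by \cite{CP} it converges on every SDP that has a KKT point and satisfies $b\ne0$ and $C_0\ne0$. All proofs are in the Appendix.

\section{Comparison of Stepsize Rules}

\subsection{Settings}

We compare rules through the proved cost $1/\eta$ of their target stepsizes; we report no simulations. The target $\norm{X^*}/\norm{\cA^Ty^*}$ of \cite{WLY} changes when a combination of the $A_i$ is added to $C$, whereas $\alpha_*$ does not. It can therefore be off by any factor. We consider two natural cases. If $\norm{\cA^Ty^*}\asymp\norm{S^*}$, the target has the same order as $\norm{X^*}/\norm{S^*}$. The other case is the normalization $\cA C=0$, used for example in \cite{Xiong}.

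\subsection{Results and discussion}

\begin{restatable}{corollary}{CorRules}\label{cor:rules}
Under Assumption~\ref{ass}, with high probability each row of Table~\ref{tab} satisfies the hypotheses of Theorem~\ref{thm:upper} and has the stated order of $1/\eta$. Moreover, let $r=n$ and $R=1/(2\norm\cA^2)$, and let $\alpha$ be any function of $n$, $m$, $\norm{X^*}$ and $\norm{S^*}$. For every large $n$ there is a strictly complementary pair satisfying Assumption~\ref{ass} with $m=n$ for which, with high probability, $1/\eta$ exceeds its value at $\alpha_*$ by a factor of at least $cn^{1/8}$.
\end{restatable}

\begin{table}[H]
\centering
\begin{tabular}{llcc}
\toprule
Stepsize $\alpha$ & Projection & Order of $1/\eta$ & Case $m=n$, $p\asymp\sqrt n$\\
\midrule
$\norm{X^*}/\norm{S^*}$ & exact & $(n/\sqrt m)\sqrt{np/m}$ & $n^{3/4}$\\
$\norm{X^*}/\norm{\cA^Ty^*}$, with $\cA C=0$ & exact & $(n/\sqrt m)\sqrt{n/p}$ & $n^{3/4}$\\
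$\alpha_*$ & exact & $n/\sqrt m$ & $n^{1/2}$\\
$\omega_*\sqrt R$ & rank $r\ge Mq$ & $\sqrt{nr/m}$ & $n^{1/4}$ if $r\asymp p$\\
\bottomrule
\end{tabular}
\caption{Iterations per digit. The first three rows use $R=1/(2\norm\cA^2)$, and the last uses $R=m/(50nr)$.}\label{tab}
\end{table}

The Frobenius ratio has the optimal order exactly when $m\asymp np$, that is, when the rank is within a constant factor of the smallest one that the Pataki range allows. For larger ranks it is too small. Rounding does more than make an iteration cheaper: it guarantees global convergence with a stepsize product of order $n/r$ times the classical limit. For solutions of bounded rank and $m\asymp n$, the choice $r\approx\log n$ of \cite{WLY} then costs order $\sqrt{\log n}$ iterations per digit, compared with $\sqrt n$ under the classical limit.

These conclusions concern the planted Gaussian model, away from the two ends of the Pataki range, and we have not optimized the constants. The lower bound is for constant stepsizes and worst-case starting points. Table~\ref{tab} evaluates the target of the rule in \cite{WLY}; since that rule is damped by summable weights, its limiting stepsize need not equal the target. We also always take $\theta_k=\alpha_k/\alpha_{k-1}$, as Theorem~2.1 of \cite{WLY} requires, whereas Algorithm~5 there is printed with the undamped ratio as its extrapolation parameter.

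\appendix
\section{Appendix}

\paragraph{Conventions.}
We may assume that $m$, and hence $n$, exceeds any given constant depending on $\gamma$, since the probability bound is otherwise empty. Multiplying $b$ and $C$ by positive numbers, with the corresponding change of iterates and stepsizes, preserves both algorithms, all hypotheses, $\eta$ and $e_k$. We therefore normalize
\[
\tr X^*=s\coloneqq m/n,\qquad \tr S^*=n,\qquad\text{so that }\omega_*=1.
\]
Let $N=\binom{n+1}2$. By \eqref{eq:pataki}, we have $s\le p$, $m\le(1-\gamma)N$ and $\binom{q+1}2\le(1-\gamma)^2N$. The last inequality gives $q\le(1-\gamma)n$. Then \eqref{eq:spec} yields
\begin{equation}\label{eq:scales}
\lambda_1(X^*)\asymp\lambda_p(X^*)\asymp\frac sp,\qquad \lambda_1(S^*)\asymp\lambda_{n-q}(S^*)\asymp1,\qquad \xi\coloneqq\norm{X^*}\asymp\frac s{\sqrt p}\le\sqrt s.
\end{equation}

The law of $\cA$ is orthogonally invariant. So we may take $X^*$ diagonal with nonincreasing entries and $S^*$ diagonal with nondecreasing entries. Let $P$ and $Q$ be the projectors onto the first $p$ and the first $q$ coordinates. Then $PS^*=0$ and $(I-Q)X^*=0$. Write $Y^\circ=Y-QYQ$, and let $\Sigma_j(Y)$ be the sum of the $j$ largest eigenvalues of $Y$. Define an orthogonal projection $\cP$ of $\mathbb S^n$ by
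\[
\cP Y=\begin{cases}PY(I-Q)+(I-Q)YP&\text{if }q\le\gamma n/2\quad\text{(Case I)},\\ PY+(I-P)YP&\text{if }q>\gamma n/2\quad\text{(Case II)}.\end{cases}
\]
In both cases $\cP S^*=0$, $\rank\cP Y\le2p$ and $\norm{\cP Y}_*\le2\norm{PY}_*$. In Case I we also have $\norm{\cP Y}_*\le2\norm{(I-Q)Y}_*$. In Case II, \eqref{eq:pataki} gives $m\asymp n^2$ and $s\asymp p\asymp n$.

\subsection{Proof of Theorem~\ref{thm:upper}}
\ThUpper*
\begin{proof}
We start from the standard proximal-point energy of PDHG \cite{HY}, and keep the complementarity terms in its decrease. We then show that the energy must drop substantially over every window of order $R^{-1/2}$ iterations. Lemmas~\ref{lem:random} and~\ref{lem:psd}, used below, follow this proof. The treatment of rounding borrows two ideas from iterative hard thresholding: steps based on a restricted operator norm \cite{JMD}, and a rank larger than that of the solution \cite{JTK}.

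Put $\alpha=\alpha_0$, $\beta=\beta_0$ and $h=\sqrt R$. Then $\alpha_k\asymp\alpha$, $\beta_k\asymp\beta$ and $\eta=\min\{\alpha,\beta\}\le h$. Lemma~\ref{lem:random}(a) gives $L_r\gtrsim1$, so $h\lesssim1$. In Case II the lower bound on $R$ gives $h\asymp1$.

\medskip\noindent\emph{Step 1: the energy.}
Let $E^k=X^k-X^*$, $u^k=y^k-y^*$ and $w^k=u^k-\beta_k\cA E^k$. With $Z=X^k-\alpha_k(\cA^Ty^k+C)$, define
\[
\nu_{k+1}=\frac{\max\{0,\lambda_{r+1}(Z)\}}{\alpha_k},\qquad S^{k+1}=\frac{X^{k+1}-Z}{\alpha_k}+\nu_{k+1}I,
\]
where $\nu_{k+1}=0$ if $r=n$. Then $S^{k+1}\succeq0$ and $\ip{S^{k+1}-\nu_{k+1}I}{X^{k+1}}=0$. Since $\beta_{k+1}\theta_{k+1}=\beta_k$, the iteration reads
\begin{align}
D^{k+1}\coloneqq E^{k+1}-E^k&=\alpha_k\big(S^{k+1}-\nu_{k+1}I-S^*-\cA^Tu^k\big),\label{eq:E}\\
w^{k+1}-w^k&=\beta_k\cA E^{k+1}.\label{eq:W}
\end{align}
Set $f_k=\ip{S^k}{X^*}\ge0$ and $g_k=\ip{S^*}{X^k}\ge0$. If $\nu_{k+1}>0$, then $X^{k+1}$ has $r$ eigenvalues of size at least $\alpha_k\nu_{k+1}$. Hence $g_{k+1}\ge\alpha_k\nu_{k+1}(r-q)\lambda_{n-q}(S^*)$, and the hypothesis on $r$ gives
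\begin{equation}\label{eq:nu}
s\,\nu_k\le g_k/2\qquad(k\ge1).
\end{equation}

Write $|Y|^2=\norm Y^2-R\norm{\cA Y}^2$. The matrices $E^k$ and $D^k$ have rank at most $2r$, and $|Y|^2\ge\gamma\norm Y^2$ for all such matrices. Let $\Phi_k(E,w)=|E|^2/\alpha_k+\norm w^2/\beta_k$. Substitute $u^k=w^{k+1}-\beta_k\cA D^{k+1}$ in \eqref{eq:E}, take the inner product with $2E^{k+1}/\alpha_k$, and use \eqref{eq:W}. The result is
\[
\Phi_k(E^k,w^k)-\Phi_k(E^{k+1},w^{k+1})=\frac{|D^{k+1}|^2}{\alpha_k}+\beta_k\norm{\cA E^{k+1}}^2+2(f_{k+1}+g_{k+1}-s\nu_{k+1}).
\]
Let $\Lambda_k=\sum_{j\ge k}|\log(\alpha_{j+1}/\alpha_j)|$ and $V_k=\exp(\Lambda_k)\Phi_k(E^k,w^k)$. Then $V_{k+1}\le\exp(\Lambda_k)\Phi_k(E^{k+1},w^{k+1})$. Also $\norm{u^k-w^k}^2/\beta_k\le\norm{E^k}^2/\alpha_k$. Together with \eqref{eq:nu}, these facts give
\begin{equation}\label{eq:energy}
V_k\asymp\frac{\norm{E^k}^2}\alpha+\frac{\norm{u^k}^2}\beta,\qquad
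V_{k-1}-V_k\gtrsim\frac{\norm{D^k}^2}\alpha+\beta\norm{\cA E^k}^2+f_k+g_k.
\end{equation}

\medskip\noindent\emph{Step 2: a window with little decrease.}
Assume $V_0>0$, and define
\[
K=\lceil1/h\rceil,\quad v_x=\sqrt{\alpha V_0},\quad v_y=\sqrt{\beta V_0},\quad v=\min\{v_x,v_y\},\quad \Delta=v\min\{v,\xi\}.
\]
For all $k$ we have $\norm{E^k}\lesssim v_x$ and $\norm{u^k}\lesssim v_y$. We will repeatedly use
\[
\alpha v_y=hv_x,\qquad \beta v_x=hv_y,\qquad hK\asymp1,\qquad \Delta\le v^2\le v_xv_y=hV_0,\qquad \Delta\le v\xi\lesssim v\sqrt s.
\]
We claim that
\begin{equation}\label{eq:window}
V_0-V_{5K}\ge c\Delta/h.
\end{equation}
Suppose that $V_0-V_{5K}\le\delta^5\Delta/h$ for some $\delta\in(0,1/2]$. It suffices to show that $\delta\gtrsim1$. The hidden constants below do not depend on $\delta$. By \eqref{eq:energy},
\begin{equation}\label{eq:small}
h\sum_{k=1}^{5K}(f_k+g_k)\lesssim\delta^5\Delta,\qquad \norm{D^k}\lesssim\delta^2v_x,\qquad \norm{u^k-w^k}\lesssim\delta^2v_y\qquad(1\le k\le5K).
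\end{equation}

Let $\psi(X)=(\ip{S^*}X\tr X/s)^{1/2}$. If $X\succeq0$ satisfies $\norm{X-X^*}\lesssim v_x$ and $\ip{S^*}X=t\Delta$, then Lemma~\ref{lem:psd}(b) gives
\begin{equation}\label{eq:psi}
\frac{\Delta\tr X}s\lesssim\Delta+\frac{\Delta v_x}\xi+\frac{t\Delta^2}s\lesssim(1+t)vv_x,\qquad\text{and so}\qquad \psi(X)\lesssim(\sqrt t+t)v_x.
\end{equation}
The same lemma now shows that
\begin{equation}\label{eq:AE}
\norm{\cA E^k}\lesssim v_x(1+g_k/\Delta).
\end{equation}
Summing \eqref{eq:W} and using \eqref{eq:small}, we find that the dual iterate moves slowly:
\begin{equation}\label{eq:slow}
\norm{u^i-u^j}\lesssim v_y\big(h|i-j|+\delta^2\big)\qquad(1\le i,j\le5K).
\end{equation}

\medskip\noindent\emph{Step 3: the dual error is small.}
Fix $1\le j\le2K$ and let $J=\lceil\delta/h\rceil\le K$. By \eqref{eq:small}, any $J$ consecutive indices in $[1,5K]$ include one with $g_k\lesssim\delta^4\Delta$. Choose such indices $a\in[j,j+J-1]$ and $a'\in[a+J,a+2J-1]$. Let $\sigma=\sum_{k=a}^{a'-1}\alpha_k$. Then $\sigma\gtrsim\alpha\delta/h$, so $v_x/\sigma\lesssim v_y/\delta$.

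Let $\bar S,\bar\nu,\bar u$ be the averages of $S^{k+1},\nu_{k+1},u^k$ over $a\le k<a'$, with weights $\alpha_k/\sigma\lesssim h/\delta$. By \eqref{eq:E}, \eqref{eq:nu} and \eqref{eq:small},
\begin{equation}\label{eq:avg}
\bar S=S^*+\cA^T\bar u+\bar\nu I+\frac{X^{a'}-X^a}\sigma\succeq0,\qquad \tr(P\bar S)\lesssim\frac ps\,\delta^4\Delta,\qquad \bar\nu\lesssim\frac{\delta^4v_y}{\sqrt s}.
\end{equation}
The function $\Sigma_p(Y)$ is the maximum of $\ip YU$ over projectors $U$ of rank $p$. It is therefore subadditive, and Lemma~\ref{lem:random}(b) gives $\Sigma_p(\cA^T\bar u)\le\sqrt pL_p\norm{\bar u}\lesssim pv_y/\sqrt s$. The last term of $\bar S$ contributes at most $\sqrt p\norm{X^{a'}-X^a}/\sigma\lesssim\sqrt p\,v_y/\delta$. Since $s\le p$, we obtain $\Sigma_p(\bar S)\lesssim(p/\delta)(1+v_y/\sqrt s)$. Lemma~\ref{lem:psd}(a) then yields
\begin{equation}\label{eq:PS}
\norm{\cP\bar S}_*^2\lesssim\frac{p^2}s\,\delta^3\Delta\Big(1+\frac{v_y}{\sqrt s}\Big)\lesssim\frac{p^2}s\,\delta^3v_y^2.
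\end{equation}
We also have
\begin{equation}\label{eq:PX}
\norm{\cP(X^{a'}-X^a)}_*\lesssim\sqrt s\,\delta^2v_x.
\end{equation}
In Case I, this follows from $\norm{\cP X}_*\le2\norm{(I-Q)X}_*\lesssim\sqrt s\,\psi(X)$ and \eqref{eq:psi}, applied to $X^a$ and $X^{a'}$. In Case II, we have $a'-a\lesssim1$ and $p\asymp s$, so it follows from the bound on $D^k$ in \eqref{eq:small}.

Apply $\cP$ to the identity in \eqref{eq:avg}. By Lemma~\ref{lem:random}(c), \eqref{eq:PS} and \eqref{eq:PX},
\[
\frac p{\sqrt s}\norm{\bar u}\lesssim\norm{\cP\bar S}_*+p\bar\nu+\frac{\norm{\cP(X^{a'}-X^a)}_*}\sigma\lesssim\frac p{\sqrt s}\,\delta v_y.
\]
Every index $k$ in the average satisfies $0\le h(k-j)\le3h(J-1)\le3\delta$. Thus \eqref{eq:slow} and \eqref{eq:small} give
\begin{equation}\label{eq:dual}
\norm{u^j}+\norm{w^j}\lesssim\delta v_y\qquad(1\le j\le2K).
\end{equation}

\medskip\noindent\emph{Step 4: the primal error is small.}
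Now choose $a\in[1,K]$ with $g_a\lesssim\delta^5\Delta$. Let $\bar X$ be the average of $X^{k+1}$ over $a\le k<a+K$, with weights proportional to $\beta_k$. By \eqref{eq:W}, \eqref{eq:dual} and \eqref{eq:small},
\[
\norm{\cA(\bar X-X^*)}\lesssim\frac{\delta v_y}{\beta K}\lesssim\delta v_x,\qquad \ip{S^*}{\bar X}\lesssim\delta^5\Delta.
\]
Lemma~\ref{lem:psd}(b) and \eqref{eq:psi} give $\norm{\bar X-X^*}\lesssim\delta v_x$.

To pass from the average to an iterate, take the inner product of \eqref{eq:E} with $2(X^{k+1}-X^a)$. Since $\ip{S^{k+1}}{X^a}\ge0$ and $g_{k+1}\ge0$, we get
\[
\norm{X^{k+1}-X^a}^2-\norm{X^k-X^a}^2\le2\alpha_k\Big(\nu_{k+1}\tr X^a+g_a+\norm{u^k}\big(\norm{\cA E^{k+1}}+\norm{\cA E^a}\big)\Big).
\]
Sum this over $a\le k<i$, where $i\le a+K$. By \eqref{eq:nu}, \eqref{eq:small}, \eqref{eq:psi}, \eqref{eq:AE} and \eqref{eq:dual},
\[
\norm{X^i-X^a}^2\lesssim\frac\alpha h\big(\delta^5vv_x+\delta^5\Delta+\delta v_xv_y\big)\lesssim\delta v_x^2.
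\]
Hence $\norm{\bar X-X^a}^2\lesssim\delta v_x^2$, and so $\norm{E^a}^2\lesssim\delta v_x^2$. With \eqref{eq:dual}, this shows $V_a\lesssim\delta V_0$. On the other hand, $V_a\ge V_0-\delta^5\Delta/h\ge V_0/2$. Therefore $\delta\gtrsim1$, which proves \eqref{eq:window}.

\medskip\noindent\emph{Step 5: conclusion.}
The same argument applies to a window starting at any $k$, with $v=\sqrt{\eta V_k}\le\sqrt{\eta V_0}\asymp\xi e_0$. It gives
\[
V_{k+5K}\le\Big(1-\frac{c\,\eta}{h(1+e_0)}\Big)V_k.
\]
Since $V_k$ is nonincreasing, $hK\asymp1$, $\eta\le h$ and $e_k^2\asymp\eta V_k/\xi^2$, the theorem follows.
\end{proof}

\begin{lemma}\label{lem:random}
With probability at least $1-Me^{-cm}$, the following hold for all $Y\in\mathbb S^n$ and $u\in\mathbb R^m$.
\begin{enumerate}
\item[(a)] $\norm{\cA Y}\lesssim\norm Y+\norm{Y^\circ}_*/\sqrt s$ and $\norm Y\lesssim\norm{\cA Y}+\norm{Y^\circ}_*/\sqrt s$.
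\item[(b)] $L_r\le5\sqrt{r/s}$ for $p\le r\le n$.
\item[(c)] $\norm{\cP\cA^Tu}\gtrsim\sqrt{p/s}\,\norm u$ and $\norm{\cP\cA^Tu}_*\gtrsim(p/\sqrt s)\norm u$.
\item[(d)] $\norm{\cA^Tu}\asymp(n/\sqrt m)\norm u$. If $\Pi$ is the orthogonal projection onto the range of $\cA^T$, then $\norm{\Pi S^*}\asymp\sqrt s$ and $\norm{S^*-\Pi S^*}\asymp\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Theorem~\ref{thm:gordon}. In an orthonormal basis of $\mathbb S^n$, the map $\sqrt m\cA$ is a standard Gaussian matrix. A standard Gaussian element of $\mathbb S^n$ has the law of $(G_1+G_1^T)/2$, and its expected spectral norm is at most $2\sqrt n$. So a set on which $\norm Y_*\le\rho$ has width at most $2\rho\sqrt n$.

(a) Splitting $Y=QYQ+Y^\circ$ and using \eqref{eq:pataki}, we see that $\{Y:\norm Y\le1,\ \norm{Y^\circ}_*\le\rho\sqrt s\}$ has width at most $(\sqrt{1-\gamma}+2\rho)\sqrt m$. With $\rho=1$ and $t=\sqrt m$, we get $\norm{\cA Y}\le5$ on this set. The first inequality follows by homogeneity. With $\rho=\gamma/16$ and $t=\gamma\sqrt m/8$, we get $\norm{\cA Y}\ge\gamma/8$ for the unit-norm elements of the set. For all other unit-norm $Y$, the second inequality is immediate.

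(b) The unit-norm matrices of rank at most $2r$ have width at most $2\sqrt{2rn}$. Take $t=\sqrt{rn}$, use $m\le rn$, and sum the failure probabilities over $r\ge p$.

(c) The range of $\cP$ has dimension $d=p(n-q)$ in Case I and $d=np-\binom p2$ in Case II. In both cases $d\asymp np$ and $m\le(1-\gamma/2)d$. The map $\sqrt m\,\cP\cA^T$ is a $d\times m$ standard Gaussian matrix. Applying Theorem~\ref{thm:gordon} to the unit sphere of $\mathbb R^m$ shows that its least singular value is $\gtrsim\sqrt d$. This is the first inequality.

The range of this map has the same law as the kernel of a $(d-m)\times d$ standard Gaussian matrix. The unit-norm elements $Y$ of the range of $\cP$ with $\norm Y_*\le\rho\sqrt p$ form a set of width at most $2\rho\sqrt{np}$. This is at most $\frac12\sqrt{d-m}$ for a small $\rho=\rho(\gamma)$. By Theorem~\ref{thm:gordon} with $t=\frac14\sqrt{d-m}$, the kernel misses that set. Hence $\norm{\cP\cA^Tu}_*\ge\rho\sqrt p\,\norm{\cP\cA^Tu}$.

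(d) The first claim follows from the same singular value bounds, because $m\le(1-\gamma)N$. The ratio $\norm{\Pi S^*}^2/\norm{S^*}^2$ has the law of $\chi^2_m/(\chi^2_m+\chi^2_{N-m})$, with independent chi-squared variables. Each lies within a factor of two of its mean with the required probability. Finally, $\norm{S^*}^2\asymp n$.
\end{proof}

The next lemma bounds off-diagonal blocks by complementarity, as is usual in error bounds for SDP \cite{Sturm}. We use the nuclear norm so that no factor of the dimension is lost.

\begin{lemma}\label{lem:psd}
Let $X\succeq0$.
\begin{enumerate}
\item[(a)] If $U$ is an orthogonal projector of rank $j$, then $\norm{UX}_*^2\le\tr(UX)\,\Sigma_j(X)$.
\item[(b)] Let $E=X-X^*$, $g=\ip{S^*}X$ and $\psi(X)=\sqrt{g\tr X/s}$. On the event of Lemma~\ref{lem:random},
\begin{gather*}
|\tr E|\lesssim s\norm E/\xi+g,\qquad \norm{(I-Q)X}_*\lesssim\sqrt s\,\psi(X),\\
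\norm{\cA E}\lesssim\norm E+\psi(X),\qquad \norm E\lesssim\norm{\cA E}+\psi(X).
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the singular value decomposition, $\norm{UX}_*=\tr(W_1^TXW_2)$ for two $n\times j$ matrices with orthonormal columns and $W_1W_1^T=U$. By Cauchy--Schwarz, its square is at most $\tr(W_1^TXW_1)\tr(W_2^TXW_2)\le\tr(UX)\Sigma_j(X)$.

(b) By \eqref{eq:scales}, $\tr((I-Q)X)\lesssim g$. The first bound follows from $\tr E=\tr(QE)+\tr((I-Q)X)$ and $\sqrt q\asymp s/\xi$. The second follows from (a). Finally, $E^\circ=(I-Q)X+QX(I-Q)$, so $\norm{E^\circ}_*\lesssim\sqrt s\,\psi(X)$. Lemma~\ref{lem:random}(a) gives the last two bounds.
\end{proof}

The following published result is Gordon's comparison inequality combined with Gaussian concentration \cite{Gordon,Vershynin}.

\begin{theorem}\label{thm:gordon}
Let $G$ be a $d_1\times d_2$ standard Gaussian matrix. Let $\mathcal K$ be a nonempty closed subset of the unit ball of $\mathbb R^{d_2}$, with width $w(\mathcal K)=\mathbb E\sup_{x\in\mathcal K}\ip zx$ for a standard Gaussian vector $z$. For $t>0$, with probability at least $1-2e^{-t^2/2}$,
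\[
\sup_{x\in\mathcal K}\norm{Gx}\le\sqrt{d_1}+w(\mathcal K)+t,\qquad \inf_{x\in\mathcal K,\ \norm x=1}\norm{Gx}\ge\sqrt{d_1}-1-w(\mathcal K)-t.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}
\ThLower*
\begin{proof}
We linearize the iteration as in \cite{KJY,Jiang}, and locate a real eigenvalue near $1$ by following the inertia of a quadratic form.

Let $r^*=\rank X^*\in[p,q]$ and $\mu=s/p$. Let $\mathcal T$ be the space of symmetric matrices whose trailing block of order $n-r^*$ vanishes, and let $\Pi_{\mathcal T}$ be the orthogonal projection onto it. This space contains the range of $\cP$, so $\dim\mathcal T>m$. Let $H\colon\mathcal T\to\mathcal T$ multiply the entries $(i,j)$ and $(j,i)$ by $S^*_{jj}/X^*_{ii}$ for $i\le r^*<j$, and annihilate the leading block of order $r^*$. By \eqref{eq:scales}, $0\le\ip Y{HY}\lesssim\norm Y^2/\mu$.

The matrix $X^*-\alpha S^*$ is nonsingular and has $r^*\le r$ positive eigenvalues. Near it, $\Proj^r$ agrees with $\Proj^n$ and is smooth. By the divided-difference formula \cite[(5.3)]{Jiang}, its derivative at this matrix is $(I+\alpha H)^{-1}\Pi_{\mathcal T}$. The Jacobian of one PDHG step at $(X^*,y^*)$ therefore maps $(Y,u)$ to
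\[
Y^+=(I+\alpha H)^{-1}\Pi_{\mathcal T}(Y-\alpha\cA^Tu),\qquad u^+=u+\beta\cA(2Y^+-Y).
\]
For $0<t\le1/4$, consider the quadratic form
\[
F_t(Y)=(1-t)\alpha\ip Y{HY}-t\norm Y^2-\alpha\beta\,\frac{1-2t}t\norm{\cA Y}^2\qquad(Y\in\mathcal T).
\]
If $Y\ne0$ lies in the kernel of $F_t$, substitution shows that $(Y,-\beta(1-2t)\cA Y/t)$ is an eigenvector of the Jacobian with eigenvalue $1-t$.

By Lemma~\ref{lem:random}(c), $\cA$ maps $\mathcal T$ onto $\mathbb R^m$. By Lemma~\ref{lem:random}(a), it is injective on $\ker H$, which consists of the matrices supported on the leading block. So, for all small $t$, the form $F_t$ is positive definite on $\mathcal T\cap\ker\cA$ and negative definite on its $m$-dimensional orthogonal complement in $\mathcal T$. It is then nondegenerate, with exactly $m$ negative eigenvalues.

Let $t_*$ be the first $t\in(0,1/4]$ at which $F_t$ is degenerate, and set $t_*=1/4$ if there is none. For $t<t_*$, the form $F_t$ still has exactly $m$ negative eigenvalues. We prove $t_*\lesssim\eta$ in three steps.

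\emph{(i) $t_*\lesssim\alpha/\mu$.} If $t>M\alpha/\mu$, then $F_t$ is negative definite on all of $\mathcal T$, whose dimension exceeds $m$.

\emph{(ii) $t_*\lesssim\beta$.} Consider the symmetric matrices supported on the entries $(i,j)$ and $(j,i)$ with $i\le r^*$ and $j>q$. They form a subspace of $\mathcal T$ of codimension at most $\binom{q+1}2<m$. On it, $\ip Y{HY}\gtrsim\norm Y^2/\mu$ and $\norm{\cA Y}^2\le L_q^2\norm Y^2\lesssim\norm Y^2/\mu$. For $t<t_*$, the form $F_t$ cannot be positive definite on this subspace, so
\[
\frac\alpha\mu\lesssim t+\frac{\alpha\beta}{\mu t}.
\]
Thus $t\gtrsim\alpha/\mu$ or $t\lesssim\beta$. Take $t$ to be a small enough constant multiple of $t_*$. Then (i) excludes the first alternative, and (ii) follows.

\emph{(iii) $t_*\lesssim\alpha$.} In Case II, $\mu\asymp1$ and this is (i). In Case I, let $Y_0$ have a single nonzero entry, equal to $1$, in position $(1,1)$. Consider the matrices $Y=B+\zeta Y_0$ with $B=\cP\cA^Tu$ and $\zeta\in\mathbb R$. The two summands are orthogonal, and these matrices form a subspace of dimension $m+1$. By Lemma~\ref{lem:random}(c), $\norm{\cA B}\ge\norm B^2/\norm u\gtrsim\norm B/\sqrt\mu$ for $u\neq0$. Also $HY_0=0$ and $\norm{\cA Y_0}\lesssim1$. Therefore
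\[
\ip Y{HY}\lesssim\norm B^2/\mu\lesssim\norm{\cA B}^2\lesssim\norm{\cA Y}^2+\norm Y^2,
\]
and so
\[
F_t(Y)\le(M\alpha-t)\norm Y^2+\alpha\Big(M-\frac\beta{2t}\Big)\norm{\cA Y}^2.
\]
For $t<t_*$, the form $F_t$ cannot be negative definite on this subspace. Hence $t\le M\alpha$ or $t>\beta/(2M)$. Again take $t$ to be a small constant multiple of $t_*$. Then (ii) excludes the second alternative, and (iii) follows.

If $t_*=1/4$, then $\eta\gtrsim1$ and the theorem is trivial for large $M$. Otherwise the Jacobian has an eigenvector $(Y,u)$ with $Y\in\mathcal T$ and eigenvalue $1-t_*\ge1-M\eta$. The space $\mathcal T$ is tangent at $X^*$ to the manifold of positive semidefinite matrices of rank $r^*$. So there are admissible starting points $(X^*,y^*)+\epsilon(Y,u)+O(\epsilon^2)$. Along them, the chain rule gives $e_k/e_0\to(1-t_*)^k$ as $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}
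\ThFree*
\begin{proof}
We have $C_0=S^*-\Pi S^*$ and $\cA^T(y^0-y^*)=-\Pi S^*$. By Lemma~\ref{lem:random},
\[
\norm{C_0}\asymp\sqrt n,\qquad \norm{y^0-y^*}\asymp s/\sqrt n\lesssim\xi,\qquad \norm b\asymp\xi,\qquad h=\sqrt R\asymp\sqrt m/n,
\]
and $R\ge m/(50n^2)$. Thus every run satisfies the hypotheses of Theorem~\ref{thm:upper}. Since $\xi\le s\le\sqrt n\,\xi$ and $n$ is large, the initial guess satisfies $s\le\tau\lesssim ns$.

Consider a round in which $\rho=\tau/s\ge1$. Its stepsizes are $\alpha\asymp\rho h$ and $\beta\asymp h/\rho$. By \eqref{eq:energy}, $V_0\lesssim\rho\xi^2/h$. Hence $\norm{E^k}\lesssim\rho\xi$ and $\norm{w^k}\lesssim\xi$ for all $k$. Let $\bar X=\frac1T\sum_{k=1}^TX^k$ and $\ell=hT\gtrsim\log n$. Summing \eqref{eq:W} and \eqref{eq:energy} gives
\[
\norm{\cA(\bar X-X^*)}\lesssim\frac{\rho\xi}\ell,\qquad \ip{S^*}{\bar X}\lesssim\frac{\rho\xi^2}\ell.
\]
We now apply Lemma~\ref{lem:psd}(b), using $\xi^2\lesssim s$. It first gives $\tr\bar X\lesssim\rho s$, and hence $\psi(\bar X)\lesssim\rho\xi/\sqrt\ell$. It then gives $\norm{\bar X-X^*}\lesssim\rho\xi/\sqrt\ell$, and finally
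\[
|\tr\bar X-s|\lesssim\rho s/\sqrt\ell=\tau/\sqrt\ell.
\]
For large $n$, the error $|\tr\bar X-s|$ is therefore at most $\tau/8$.

If the test fails, then $s<3\tau/8$, so $\tau\ge s$ still holds after halving. Consequently the test succeeds within $\log_2n+M\le2\log_2n$ rounds. When it does, $\tau/8\le s\le\tau$, and so $\alpha\asymp\alpha_*$. These rounds use $O((n/\sqrt m)\log^2n)$ steps.

The last run has $\alpha\asymp\beta\asymp\eta\asymp\sqrt m/n$ and $e_0\lesssim1$. Moreover,
\[
\frac{\norm{E^k}}{\norm{X^*}}\lesssim e_k,\qquad \frac{\norm{\cA^Tu^k}}{\norm{S^*}}\asymp\frac{\norm{u^k}}{\sqrt s}\lesssim e_k.
\]
Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rules}}
\CorRules*
\begin{proof}
Both choices of $R$ are admissible by Lemma~\ref{lem:random}(b) and $\gamma\le1/50$. In our normalization, $\alpha_*=\sqrt m/n$. By \eqref{eq:scales},
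\[
\frac{\norm{X^*}}{\norm{S^*}}\asymp\frac s{\sqrt{np}}=\alpha_*\sqrt{\frac m{np}}.
\]
If $\cA C=0$, then $\cA^Ty^*=\Pi S^*$, and Lemma~\ref{lem:random}(d) gives
\[
\frac{\norm{X^*}}{\norm{\cA^Ty^*}}\asymp\sqrt{\frac sp}=\alpha_*\sqrt{\frac np}.
\]
The first three rows now follow from \eqref{eq:curve}. In the last row, $\alpha=\beta=\eta=\sqrt{s/(50r)}$. For $r\ge2q$ we have $\alpha(r-q)\lambda_{n-q}(S^*)\gtrsim\sqrt{sr}\ge s\sqrt{r/q}$. So the condition on $r$ in Theorem~\ref{thm:upper} holds once $r\ge Mq$.

For the last claim, let $m=n$ and consider $p=q=2$ and $p=q=\lfloor\sqrt n\rfloor$. In each case take $X^*=P/\sqrt p$ and $S^*=(I-P)/\sqrt{n-p}$, before normalization. Both pairs satisfy Assumption~\ref{ass} for large $n$. Both have $\norm{X^*}=\norm{S^*}=1$, so they receive the same stepsize. Their values of $\alpha_*$ differ by a factor of order $n^{1/4}$. By \eqref{eq:curve}, the loss on one of them is at least $cn^{1/8}$.
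\end{proof}

\end{document}
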